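# When a Second Satellite Hurts: Tight Step-Size Limits for Federated Tuning of Split Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**—In expert-driven model splitting and federated learning (EMS-FL), each of $C$ device clusters trains its own experts, and one satellite carries the results between clusters. Additional satellites seem an obvious improvement, since each cluster can then keep the newest copy it has received of every expert. We show that this fresher information can destabilize training. Let the loss be $L$-smooth and let an orbit last $\tau$ training steps. With one satellite, a step-size of order $1/(L\tau\log C)$ guarantees convergence. With any fixed number $S\ge2$ of satellites and almost all visiting orders, the largest such step-size is $\Theta\big(1/(L\tau C^{1/2-1/(2S)})\big)$. A second satellite thus turns a logarithm into $C^{1/4}$. Divergence already occurs for strongly convex losses of condition number at most three. The effect is nonlinear, as quadratic losses incur only a polylogarithmic factor. It disappears if each cluster discards its stored copies at every contact.

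## I. Introduction

Large models are increasingly tuned on distributed data, by devices that cannot afford to train all the parameters. The mixture-of-experts (MoE) architecture suits this setting because different participants can train different experts [1], [2]. Xu, Zhang, Liu and Cui [1] apply this idea to satellite-terrestrial networks. In their EMS-FL method, a satellite visits the device clusters in turn. During a contact, a cluster uploads its own experts and downloads the others. It then trains for a whole orbit against these increasingly stale copies.

EMS-FL uses one satellite so as to avoid the congestion of inter-satellite exchange. A second satellite, however, needs no such exchange. It can collect experts along its own ground track, and each cluster can retain the newer of its two copies of each expert. No copy becomes older, and many become newer. This raises a question that, to our knowledge, has not been studied: *does a step-size that works with one satellite still work with several?*

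Existing analyses do not answer it, because they describe a network through a bound on its delays. EMS-FL belongs to the partially asynchronous model of Bertsekas and Tsitsiklis [3]. For $C$ workers and delays at most $B$, the best step-size condition we know in terms of $L$ is $\eta<1/(L(1+2B\sqrt C))$ [4, Theorem 5]. The product $B\sqrt C$ also appears in a recent analysis of adaptive asynchronous methods [5]. Logarithmic factors are known for *sequential* cyclic coordinate descent, on quadratics [6] and on smooth convex functions [7]. The asynchronous extension in [7] needs a step-size inversely proportional to the number of interfering updates, which is of order $C\tau$ here. The lower bounds of [8] concern randomly selected coordinates under adversarial asynchrony.

We find that the answer depends on how much the clusters' stored models differ from one another, and that fresher copies can increase these differences. Our upper bound develops the dyadic argument of [7]. It uses chaining with Haussler's packing theorem [9], a method that yields the same exponent in discrepancy theory [10]. Our lower bound builds a loss around a prescribed trajectory, in the spirit of the non-quadratic counterexamples to the heavy-ball method [11], [12]. Write
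$$\alpha_S=\frac12-\frac1{2S}.$$
The contributions are as follows.

- **Convergence with Any Number of Satellites:** We replace the factor $\sqrt C$ by $O(\log C)$ for one satellite and by $O(C^{\alpha_S})$ for $S\ge2$. These bounds allow non-convex losses, stochastic gradients and irregular contacts.

- **Matching Divergence on Typical Ground Tracks:** For fixed $S\ge2$, the factor $C^{\alpha_S}$ is necessary for almost all cyclic visiting orders. Consequently, the exponent $1/2$ in the general condition of [4] cannot be lowered.

- **Separation from Quadratics and a Remedy:** On the same schedules, quadratic losses need only a factor $O(\log^S C)$. For general losses, overwriting the stored model at each contact reduces the factor to $O(\sqrt S\log C)$.

Section II gives the system model, and Section III extends EMS-FL to several satellites. Section IV states the results, and Section V concludes. The main proofs are in the Appendix.

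## II. System Model

### A. Learning Model

The trainable parameters are $x=(x_1,\dots,x_C)$, where the vector $x_c$ is the expert group assigned to cluster $c$. The global loss is $F(x)$, and $\nabla_cF$ is its gradient with respect to $x_c$. Norms are Euclidean.

We study the expert updates of EMS-FL. The split is fixed, the gate and backbone are frozen, and each cluster acts as a single learner. The value of $x_c$ at its owner in slot $t\in\mathbb Z$ is $x_c(t)$. All copies share one initialization, so we set $x(t)=x(0)$ for $t<0$.

### B. Satellite-Ground Communication Model

There are $S$ satellites and no inter-satellite links. Each satellite meets at most one cluster per slot, and meets every cluster at least once in any $\tau$ consecutive slots. Let $a_s(c,t)\in(t-\tau,t]$ be the latest slot, up to $t$, in which satellite $s$ meets cluster $c$.

Contacts take place at the start of a slot. As in [1], the cluster uploads only its own expert group and downloads the satellite's entire model.

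A schedule is *cyclic* if $\tau=HC$ for an integer $H\ge1$, and satellite $s$ meets cluster $c$ exactly in the slots
$$t\equiv H\phi_s(c)\pmod\tau .$$
Here the *visiting order* $\phi_s$ is a bijection from $\{1,\dots,C\}$ to $\{0,\dots,C-1\}$. The schedule in [1] has $S=H=1$.

## III. EMS-FL with Multiple Satellites

In slot $t$, cluster $c$ stores the version of group $j$ from some slot $v_c(j,t)$. Its *stored model* is
$$z^c(t)=\big(x_j(v_c(j,t))\big)_{j=1}^C .$$
Its *working model* $y^c(t)$ is the stored model with block $c$ replaced by $x_c(t)$. In every slot $t\ge0$, every cluster performs
$$x_c(t+1)=x_c(t)-\eta\,g_c(t),\tag{1}$$
where $g_c(t)$ estimates $G_c(t):=\nabla_cF(y^c(t))$. We compare two rules for maintaining the stored model.

### A. Overwriting Baseline

The cluster replaces its stored model by each download. If $s$ is the satellite it met last, with ties broken by a fixed rule, then
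$$v_c(j,t)=a_s\big(j,a_s(c,t)\big).\tag{2}$$

### B. Merging by Time Stamps

The cluster keeps the newest version it has received of each group:
$$v_c(j,t)=\max_{1\le s\le S}a_s\big(j,a_s(c,t)\big).\tag{3}$$

Both rules satisfy $t-2\tau<v_c(j,t)\le t$, and they coincide when $S=1$.

**Remark 1 (Freshness).** For every $c$, $j$ and $t$, the version in (3) is at least as recent as that in (2). It is also at least as recent as the version that any one satellite would supply alone.

## IV. Convergence Analysis

We use two standard assumptions. The vectors $g(t)$ and $G(t)$ stack the blocks $g_c(t)$ and $G_c(t)$.

**Assumption 1 ($L$-smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F^\star=\inf F>-\infty$.

**Assumption 2 (Bounded Gradient Error).** Conditionally on the past, $\mathbb E\,g(t)=G(t)$ and $\mathbb E\|g(t)-G(t)\|^2\le\sigma^2$.

In [1], the mean of $g_c(t)$ carries a relevance factor $\gamma_c>0$. The substitution $x_c=\sqrt{\gamma_c}\,\tilde x_c$ removes it and multiplies $L$ by at most $\max_c\gamma_c$.

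Fix a schedule and a storage rule. We call $\eta$ *safe* if (1) with exact gradients gives $\nabla F(x(t))\to0$ for every loss satisfying Assumption 1 and every initialization. Let $\eta^\star$ be the supremum of the safe step-sizes.

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold, and define*
$$\Lambda=\begin{cases}
\sqrt S\,(5+\log_2C)&\text{(a) for overwriting, including }S=1,\\
26\,C^{\alpha_S}&\text{(b) for merging with }S\ge2,\\
1+\lceil\log_2(C+1)\rceil^S&\text{(c) for merging with quadratic }F.
\end{cases}$$
*If $0<\eta\le1/(4L\tau\Lambda)$, then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x(t))\|^2\le\frac{2(F(x(0))-F^\star)}{\eta T}+\eta L\sigma^2+(2\eta L\tau\Lambda)^2\sigma^2 .\tag{4}$$

*Proof.* See Appendix A. ∎

With $\sigma=0$, the squared gradient norms are summable. The step-sizes in (a) and (b) are therefore safe. Case (b) is much more restrictive than case (a), although merging has better information. The next theorem shows that this difference is real.

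**Theorem 2 (Divergence of Merging).** *Fix $S\ge2$. There are constants $K_S$ and $C_S$ such that the following holds for all $C\ge C_S$ and $H\ge1$. Draw the visiting orders of a cyclic schedule independently and uniformly, and put*
$$N=\big\lfloor C^{1/S}/(160S)\big\rfloor^{S-1}.$$
*With probability at least $1-SCe^{-N}$, for every*
$$\eta\ge\frac{K_S}{L\tau C^{\alpha_S}}\tag{5}$$
*there are $0<\mu\le2L/3$ and an infinitely differentiable $F:\mathbb R^C\to\mathbb R$ with*
$$\tfrac12\mu I\preceq\nabla^2F(x)\preceq\tfrac32\mu I\qquad\text{for all }x,\tag{6}$$
*on which merging with exact gradients diverges. Specifically, $\|x(t)\|$ grows exponentially for every initialization in some ball of radius one.*

*Proof.* See Appendix B. ∎

The exponent has a geometric explanation. A merged model is determined by the cluster's $S$ latest contact times. These give $C$ points in a cube of side $\tau$, with typical spacing $\tau C^{-1/S}$. Even neighbouring clusters then hold different versions of about $C^{1-1/S}$ groups. Their models are about $C^{\alpha_S}$ times as far apart as one group moves in an orbit, which leaves room for a smooth loss to steer the clusters separately. With one satellite, two consecutive downloads differ in only one group.

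**Corollary 1 (Cost of Additional Satellites).** *Fix $S\ge2$. For a fraction of cyclic schedules tending to one as $C\to\infty$, merging satisfies*
$$\frac1{104\,L\tau C^{\alpha_S}}\le\eta^\star\le\frac{K_S}{L\tau C^{\alpha_S}}.\tag{7}$$
*For each of these schedules, some choice of strongly convex loss, initialization and step-size makes merging diverge. With the same choice, training converges under overwriting, and also with any one of the satellites alone.*

*Proof.* Theorems 1(b) and 2 give (7), since $\|x(t)\|\to\infty$ and strong convexity imply $\|\nabla F(x(t))\|\to\infty$. For the remaining claims, take equality in (5). For large $C$, this step-size satisfies Theorem 1(a). ∎

The smaller step-size costs training time. On $F(x)=\frac L2\|x\|^2$ we have $x(t)=(1-\eta L)^tx(0)$. Any step-size that is safe for merging therefore needs $\Omega(C^{\alpha_S})$ orbits to halve $\|x\|$. One satellite does so safely in $O(\log C)$ orbits.

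Moreover, (1) with exact gradients is an instance of the model in [4] with delay bound $2\tau$. Since $\alpha_S\to1/2$, the factor $\sqrt C$ there cannot be replaced by $O(C^{\alpha})$ for any $\alpha<1/2$.

**Remark 2 (Linearization Misses the Instability).** For large $C$, Theorem 1(c) covers all quadratic losses at the step-size where (5) begins. The loss in Theorem 2 even equals $\frac\mu2\|x\|^2$ near its minimizer. Thus, under a fixed periodic schedule, the step-size limits for quadratic and for smooth strongly convex losses differ by a power of $C$.

**Remark 3 (Scope).** Theorem 2 concerns constant step-sizes and the worst case over smooth losses. Its constants are large, and it makes no claim about a particular neural network. The order in (7) is tight, whereas the logarithmic factors in Theorem 1 are proved only as upper bounds.

## V. Conclusion

We determined the order of the largest safe step-size for expert training when each cluster merges the models of $S\ge2$ satellites. Merging never increases a delay, yet it raises the dependence on the number of clusters from at most logarithmic to $C^{1/2-1/(2S)}$. Overwriting restores a logarithmic dependence with no extra communication. Protocols for split models should therefore be judged by the agreement among stored models as well as by their age.

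## VI. Appendix

### A. Proof of Theorem 1

Write $d(u)=x(u+1)-x(u)$, which vanishes for $u<0$. The main step is a pathwise bound on the effect of staleness.

**Lemma 1.** *In each case of Theorem 1,*
$$\|G(t)-\nabla F(x(t))\|\le\Lambda LD,\qquad\text{where}\quad D^2=2\tau\sum_{u=t-2\tau}^{t-1}\|d(u)\|^2 .$$

*Proof.* Fix $t$. The claim is trivial if $D=0$, so assume $D>0$. On the set of recent updates
$$\Omega=\{1,\dots,C\}\times\{t-2\tau,\dots,t-1\},$$
define the probability measure $\nu(j,u)=2\tau\|d_j(u)\|^2/D^2$. For $U\subseteq\Omega$, let
$$z(U)=x(t)-\sum_{(j,u)\in U}d_j(u),$$
with $d_j(u)$ placed in block $j$. Each block has at most $2\tau$ terms, so the Cauchy–Schwarz inequality gives
$$\|z(U)-z(U')\|^2\le D^2\,\nu(U\triangle U').\tag{8}$$

The updates missing from the stored model of cluster $c$ form the set
$$U_c=\{(j,u)\in\Omega:u\ge v_c(j,t)\},$$
and $z^c(t)=z(U_c)$. The working model differs from $z^c(t)$ only in block $c$. Hence
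$$\sum_c\|y^c(t)-z^c(t)\|^2\le2\tau\sum_{(c,u)\in\Omega}\|d_c(u)\|^2=D^2 .$$
By smoothness, it remains to prove
$$E:=\Big(\sum_c\|\nabla_cF(z(U_c))-\nabla_cF(x(t))\|^2\Big)^{1/2}\le(\Lambda-1)LD.\tag{9}$$

Let $f_s(j,u)$ be the first slot strictly after $u$ in which satellite $s$ meets cluster $j$. Then $a_s(j,r)\le u$ holds exactly when $f_s(j,u)>r$. Define
$$U_{c,s}=\{\omega\in\Omega:f_s(\omega)>a_s(c,t)\}.$$
For fixed $s$, these sets are nested. Under overwriting, $U_c$ is one of the sets $U_{c,s}$. Under merging, $U_c=\bigcap_sU_{c,s}$.

*Chaining.* Measure the distance between sets by $\nu(U\triangle U')$. For $k\ge1$, let $\mathcal N_k$ be a maximal subfamily of $\{U_c\}$ with pairwise distances greater than $4^{-k}$. Put $P_k=|\mathcal N_k|\le C$ and $\mathcal N_0=\{\emptyset\}$. Assign to each $U\in\mathcal N_k$ a parent $U^\uparrow\in\mathcal N_{k-1}$ within distance $4^{1-k}$.

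For some large $k^*$, every $U_c$ is at distance zero from a member of $\mathcal N_{k^*}$. Following parents from that member gives sets $\pi_k(c)\in\mathcal N_k$. By (8), $z(\pi_{k^*}(c))=z(U_c)$, while $z(\pi_0(c))=x(t)$.

Clusters with the same $\pi_k(c)$ use different blocks of the same gradient difference. Therefore
$$\begin{aligned}
\sum_c\|\nabla_cF(z(\pi_k(c)))-\nabla_cF(z(\pi_{k-1}(c)))\|^2
&\le\sum_{U\in\mathcal N_k}\|\nabla F(z(U))-\nabla F(z(U^\uparrow))\|^2\\
&\le P_kL^2D^2\,4^{1-k}.
\end{aligned}$$
Telescoping over $k$ and applying the triangle inequality yields
$$E\le2LD\sum_{k\ge1}2^{-k}\sqrt{P_k}.\tag{10}$$

*Case (a).* The distance between nested sets is the difference of their measures. Each of the $S$ nested families thus contributes at most $4^k$ members to $\mathcal N_k$, so $P_k\le\min\{S4^k,C\}$. Splitting the sum in (10) at $k_0=\lceil\frac12\log_2C\rceil$ bounds it by $k_0\sqrt S+1$. Since $3+2k_0\sqrt S\le\sqrt S(5+\log_2C)$, we obtain (9).

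*Case (b).* The family $\{U_c\}$ has Vapnik–Chervonenkis (VC) dimension at most $S$. To see this, take any $S+1$ elements of $\Omega$ and, for each $s$, mark one that minimizes $f_s$ among them. Some element is unmarked, and every $U_c$ containing all the marked elements also contains it. So these elements are not shattered.

Haussler's theorem [9] states the following for any probability measure and $0<\delta\le1$. A family of VC dimension at most $S$, whose pairwise symmetric differences have measure greater than $\delta$, has at most $e(S+1)(2e/\delta)^S$ members. Since $e(S+1)\le3^S$ for $S\ge2$ and $6e<17$,
$$P_k\le\min\{(17\cdot4^k)^S,\ C\}.$$
Let the real number $k_0$ satisfy $17\cdot4^{k_0}=C^{1/S}$. Because $S\ge2$,
$$2^{-k}\sqrt{P_k}\le\sqrt{17}\,C^{\alpha_S}\,2^{-|k-k_0|}.$$
Also $\sum_{k\in\mathbb Z}2^{-|k-k_0|}\le3$. Hence $E\le6\sqrt{17}\,C^{\alpha_S}LD\le25\,C^{\alpha_S}LD$, which implies (9).

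*Case (c).* Put $M=\lceil\log_2(C+1)\rceil$. For fixed $s$, list the distinct sets $U_{c,s}$ in increasing order and take their successive differences, starting from $\emptyset$. Each $U_{c,s}$ is the union of the first $i$ of these pieces, for some $i\le C<2^M$.

The binary expansion of $i$ partitions $U_{c,s}$ into sets $U_{c,s}^0,\dots,U_{c,s}^{M-1}$. Here $U_{c,s}^k$ is either empty or an aligned dyadic run of $2^k$ pieces. Consequently, $U_c$ is the disjoint union of the $M^S$ sets
$$U_c^{\mathbf k}=\bigcap_sU_{c,s}^{k_s},\qquad\mathbf k\in\{0,\dots,M-1\}^S .$$
For fixed $\mathbf k$, any two of the sets $U_c^{\mathbf k}$ are equal or disjoint. Let $Q$ be the constant Hessian of $F$. Grouping clusters with equal sets and using (8), we get
$$\sum_c\big\|\big[Q\big(z(U_c^{\mathbf k})-x(t)\big)\big]_c\big\|^2\le L^2D^2\sum_{\text{distinct }U_c^{\mathbf k}}\nu(U_c^{\mathbf k})\le L^2D^2 .$$
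The map $U\mapsto Q(z(U)-x(t))$ is additive over disjoint unions. Thus $E\le M^SLD$, which is (9). ∎

We now prove (4). Write $\nabla_t=\nabla F(x(t))$. Smoothness, Assumption 2 and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
$$\begin{aligned}
\mathbb EF(x(t+1))\le{}&\mathbb EF(x(t))-\frac\eta2\mathbb E\|\nabla_t\|^2-\frac\eta2(1-\eta L)\mathbb E\|G(t)\|^2\\
&+\frac\eta2\mathbb E\|G(t)-\nabla_t\|^2+\frac{\eta^2L\sigma^2}2 .
\end{aligned}\tag{11}$$
Put $\beta=2\eta L\tau\Lambda\le1/2$. Each increment occurs in at most $2\tau$ of the windows in Lemma 1, and $\mathbb E\|d(u)\|^2\le\eta^2(\mathbb E\|G(u)\|^2+\sigma^2)$. Hence
$$\sum_{t=0}^{T-1}\mathbb E\|G(t)-\nabla_t\|^2\le\beta^2\sum_{t=0}^{T-1}\mathbb E\|G(t)\|^2+\beta^2\sigma^2T .$$
Sum (11) over $t<T$. Since $\eta L+\beta^2\le1/2$, the terms in $\|G(t)\|^2$ have a negative coefficient and can be dropped. Dividing by $\eta T/2$ gives (4). ∎

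### B. Proof of Theorem 2

A *gap* of cluster $c$ is an interval $[p,p+\lambda)$ between two consecutive slots in which $c$ meets some satellite. Its stored model is constant during a gap. We call the gap *long* if $\lambda\ge\tau/S$. A cluster has at most $S$ contact slots per orbit, so it has a long gap in every orbit.

We first show that many clusters hold distinctive versions during their long gaps.

**Lemma 2.** *Suppose $N\ge1$. With probability at least $1-SCe^{-N}$, there is a set $\mathcal A$ of at least $N/2$ clusters with the following property. Let $c\in\mathcal A$ have a long gap $[p,p+\lambda)$, and let $(c',t')\in\mathcal A\times\mathbb Z$ lie outside $\{c\}\times[p,p+\lambda)$. Then at least $N/2$ clusters $j\in\mathcal A$ satisfy*
$$|v_c(j,p)-v_{c'}(j,t')|\ge\frac{\tau}{2S}.\tag{12}$$

*Proof.* Put $\ell=\lfloor C^{1/S}/(160S)\rfloor$, $b=5\ell$ and $n=4Sb$. Then $N=\ell^{S-1}$ and $(8n)^S\le C$.

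Define the *coarse time* $\kappa(u)=\lfloor nu/\tau\rfloor$, so that $\kappa(u+\tau)=\kappa(u)+n$. The *address* of cluster $j$ is
$$\big(\lfloor n\phi_s(j)/C\rfloor\big)_{s=1}^S\in\mathbb Z_n^S .$$
It lists the coarse times of the contacts of $j$ modulo $n$.

Call a vector in $\mathbb Z^S$ or $\mathbb Z_n^S$ *admissible* if
$$k_2\equiv\dots\equiv k_S\equiv2k_1\pmod5 .$$
Distinct admissible integer vectors differ by at least $2$ in some coordinate. Indeed, the only admissible vector with all entries in $\{-1,0,1\}$ is zero.

For a satellite $s$ and $k,m\in\mathbb Z_n$, define the *slab* $(s,k,m)$. It consists of the admissible addresses whose coordinate $s$ equals $k$ and whose other coordinates lie in $\{m+2,\dots,m+b+1\}$. One coordinate determines all residues modulo $5$, so a slab has exactly $\ell^{S-1}=N$ addresses.

*Occupancy of the slabs.* Let $w=\lfloor C/n\rfloor\ge C/(2n)$. Each value of an address coordinate corresponds to at least $w$ positions in the visiting order. Fix a set of at least $N/2$ addresses in the slab $(s,k,m)$.

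Condition on $\phi_s$, and select $\lceil w/2\rceil$ clusters whose coordinate $s$ equals $k$. Reveal their positions in the other orders, one cluster at a time. Before each step, fewer than $w/2$ positions have been used in each of those orders. So each address of the slab has conditional probability at least $(w/(2C))^{S-1}\ge(4n)^{1-S}$. The probability that the fixed set contains no cluster's address is therefore at most
$$\exp\Big(-\frac w2\cdot\frac N2\,(4n)^{1-S}\Big)\le\exp\Big(-\frac{NC}{2(4n)^S}\Big)\le e^{-2N}.$$
There are $Sn^2\le SC$ slabs, each with $2^N$ subsets. With probability at least $1-SCe^{-N}$, every slab thus has at least $N/2$ occupied addresses. On this event, form $\mathcal A$ by choosing one cluster at each occupied admissible address.

*Separation of the versions.* Put $r_s=a_s(c,p)$, $r_s'=a_s(c',t')$ and $m=\kappa(p)$. We have $p+\lambda-\tau\le r_s\le p$, because $r_s+\tau$ is a contact slot later than $p$. Since $n\lambda/\tau\ge4b$,
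$$m+4b-n\le\kappa(r_s)\le m\qquad\text{for all }s.$$

The integer vectors $(\kappa(r_s))_s$ and $(\kappa(r'_s))_s$ are admissible. They are also distinct. If $c'\ne c$, the addresses differ. If $c'=c$, then $t'$ is outside the gap, so some $r'_s-r_s$ is a nonzero multiple of $\tau$. One of two cases therefore applies.

- Some $s$ has $\kappa(r'_s)\ge\kappa(r_s)+2$. Set $k=\kappa(r_s)+1$ and $(r^-,r^+)=(r,r')$.
- No such $s$ exists. Then some $s$ has $\kappa(r'_s)\le\kappa(r_s)-2$. Set $k=\kappa(r_s)-1$ and $(r^-,r^+)=(r',r)$.

In both cases,
$$\kappa(r_s^-)<k<\kappa(r_s^+),\qquad m+4b-n-1\le k\le m+1,\qquad\max_i\kappa(r_i^-)\le m+1 .$$
Take any of the at least $N/2$ clusters $j\in\mathcal A$ with address in the slab $(s,k,m)$. The two versions in (12) are $v^\pm=\max_ia_i(j,r_i^\pm)$.

Cluster $j$ meets satellite $s$ at coarse time $k$, which precedes $r_s^+$. Thus
$$\kappa(v^+)\ge m+4b-n-1 .$$
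It meets every other satellite at a coarse time in $[m+2,m+b+1]$. All $S$ of these contacts come after the corresponding entries of $r^-$, so the contacts defining $v^-$ are at least one orbit earlier. Thus
$$\kappa(v^-)\le m+b+1-n .$$
It follows that $v^+-v^->(3b-3)\tau/n\ge2b\tau/n=\tau/(2S)$. ∎

We now prescribe a diverging trajectory and construct a loss that produces it.

*Constants.* Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $A=6\|\chi'\|_\infty+4\|\chi''\|_\infty\ge1$. In any dimension, the function $B_c(\xi)=\xi_c\,\chi(\|\xi\|^2)$ vanishes outside the unit ball. With $\mathbf e_c$ the $c$-th unit vector,
$$\nabla^2B_c=2\chi'\,(\mathbf e_c\xi^T+\xi\mathbf e_c^T+\xi_cI)+4\chi''\,\xi_c\,\xi\xi^T,$$
so $\|\nabla^2B_c\|\le A$. Set
$$\epsilon=\frac{640AS^2}{\sqrt N},\qquad q=e^{-\epsilon/\tau},\qquad\mu=\frac{1-q}\eta,\qquad R(t)=e^{6\epsilon t/\tau},\qquad\rho(t)=16AS\,R(t).$$
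Choose $C_S$ so that $\epsilon\le1/100$ for all $C\ge C_S$, and let $K_S=960AS^2(320S)^{(S-1)/2}$. Since $\sqrt N\ge(320S)^{-(S-1)/2}C^{\alpha_S}$, condition (5) gives $\mu\le\epsilon/(\eta\tau)\le2L/3$.

*The trajectory.* All blocks are scalars. Set $x_c(t)=0$ for $c\notin\mathcal A$.

For each $c\in\mathcal A$, choose a long gap starting in $[3\tau,4\tau)$, and let $\lambda_c\le\tau$ be its length. Call this gap and its translates by $\tau,2\tau,\dots$ the *push gaps* of $c$. Starting from $x_c(0)=1$, define
$$x_c(t+1)=\begin{cases}qx_c(t)+(1-q)h_{c,p}&\text{if }t\text{ is in a push gap }[p,p+\lambda_c),\\ qx_c(t)&\text{otherwise,}\end{cases}\tag{13}$$
where
$$h_{c,p}=x_c(p)\,\frac{e^{7\epsilon}-1}{e^{\epsilon\lambda_c/\tau}-1}\le8S\,x_c(p).\tag{14}$$
This choice gives $x_c(p+\lambda_c)=e^{7\epsilon}q^{\lambda_c}x_c(p)$. Within each gap, $x_c$ is monotone. Below, stored and working models refer to this trajectory.

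For $j\in\mathcal A$, let $i_j(u)$ count the push gaps of $j$ whose right endpoint is at most $u$. Write $u_+=\max\{u,0\}$. At every contact slot $u$ of $j$,
$$x_j(u)=e^{\epsilon\psi_j(u)},\qquad\psi_j(u)=7i_j(u)-u_+/\tau .$$
The first push gap ends at some $t_j\in(3\tau,5\tau)$. Hence $u_+/\tau-5\le i_j(u)\le u_+/\tau$, and
$$6u_+/\tau-35\le\psi_j(u)\le6u_+/\tau .\tag{15}$$
Stored versions come from contact slots less than $2\tau$ old, and $e^{-47\epsilon}\ge1/2$. Therefore
$$R(t)/2\le z_j^c(t)\le R(t)\qquad(j\in\mathcal A,\ t\ge0).\tag{16}$$

*Separation of the working models.* Where $i_j=0$, the function $\psi_j$ takes values in $(-5,0]$. Where $i_j=i\ge1$, it takes values in $(6i-t_j/\tau,\ 6i+1-t_j/\tau]$. These ranges are at distance at least $1$ from one another. Consequently,
$$|\psi_j(u)-\psi_j(u')|\ge\min\{|u-u'|/\tau,\ 1\}\qquad\text{whenever }u\ge\tau.\tag{17}$$

Let $[p,p+\lambda_c)$ be a push gap of $c$. Take $c'\in\mathcal A$ and $t'\ge0$ with $(c',t')\notin\{c\}\times[p,p+\lambda_c)$, and put $\bar R=\max\{R(p),R(t')\}$. All versions $v_c(j,p)$ exceed $p-2\tau\ge\tau$. By (12), (16) and (17), at least $N/2$ coordinates $j\in\mathcal A$ satisfy
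$$|z_j^c(p)-z_j^{c'}(t')|\ge\frac{\bar R}2\big(1-e^{-\epsilon/(2S)}\big)\ge\frac{\epsilon\bar R}{8S}.$$
At least $N/4$ of them are different from $c$ and $c'$. On those coordinates the working models agree with the stored models. Hence
$$\|y^c(p)-y^{c'}(t')\|\ge\frac{\epsilon\sqrt N}{16S}\,\bar R=\frac52\max\{\rho(p),\rho(t')\}.\tag{18}$$

*The loss.* Let $\Pi$ be the projection onto the coordinates in $\mathcal A$. Summing over all push gaps, define
$$F(x)=\frac\mu2\|x\|^2-\mu\sum_{(c,p)}h_{c,p}\,\rho(p)\,B_c\!\left(\frac{\Pi x-y^c(p)}{\rho(p)}\right).\tag{19}$$
The term $(c,p)$ vanishes unless $\Pi x$ lies in the ball of radius $\rho(p)$ about $y^c(p)$. By (18), these closed balls are pairwise disjoint.

By (16), $\|y^c(p)\|\ge\sqrt{N/2}\,R(p)/2\ge2\rho(p)$. So the balls avoid the origin, and only finitely many meet any bounded set. Thus $F$ is infinitely differentiable and equals $\frac\mu2\|x\|^2$ near $0$.

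At any point, at most one term of the sum contributes to the Hessian. By (14) and (15), its contribution has norm at most
$$\frac{\mu Ah_{c,p}}{\rho(p)}\le\frac{8\mu AS\,R(p)}{16AS\,R(p)}=\frac\mu2 .$$
This proves (6).

*Verification of the recursion.* Suppose $t$ lies in a push gap $[p,p+\lambda_c)$ of $c$. Then $y^c(t)$ differs from $y^c(p)$ only in coordinate $c$, and by at most $(e^{7\epsilon}-1)R(p)\le\rho(p)/4$. Within distance $\rho(p)/2$ of the centre, the cutoff $\chi$ equals $1$. Hence
$$\nabla_cF(y^c(t))=\mu\,(x_c(t)-h_{c,p}).$$
If $c\in\mathcal A$ and $t$ lies in none of its push gaps, then (18) places $y^c(t)$ outside every ball, so $\nabla_cF(y^c(t))=\mu x_c(t)$. The same formula holds for $c\notin\mathcal A$ by (19). Since $\eta\mu=1-q$, the prescribed trajectory satisfies (1).

Finally, let $\|\zeta\|\le1$ and consider $x(t)+q^{t_+}\zeta$. Every working model moves by at most $1$, which is less than a quarter of every radius $\rho(p)$. The same gradient formulas therefore apply, and this sequence solves (1) from the initialization $x(0)+\zeta$. By (15) and monotonicity within gaps, $x_c(t)\ge R(t)/2$ for all $c\in\mathcal A$ and $t\ge0$. All these solutions grow exponentially. ∎
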